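# A short convergence proof for distributed reactive power feedback control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the dual ascent feedback law proposed by Bolognani, Carli, Cavraro, and Zampieri for loss minimization and voltage regulation in distribution grids. Their main theorem asserts convergence for every gain up to and including an explicit bound. We prove it from one scalar inequality and one telescoping sum. At the optimum, each generator is away from at least one of its two power limits, and this inactive limit forces its setpoint to converge. The argument covers the largest gain, which the original proof and the textbook proofs do not reach. The only exception occurs at that gain when the admissible power interval is a single point, and we identify exactly when the original statement then fails.

## I. Introduction

The inverters of small generators can supply reactive power to a distribution grid, and thereby reduce line losses and keep voltages within limits. Their best setpoints solve an *optimal reactive power flow* (ORPF) problem. Since most loads are not monitored, it is attractive to solve this problem by feedback from voltage measurements.

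A feedback law of this kind, based on dual ascent, was proposed in [1], and related controllers have been studied in [2], [3], [4]. The main result of [1], its Theorem 1, concerns the linearized closed loop. It states that the setpoints converge whenever the dual step size $\alpha$ satisfies $\alpha\le 2/\rho$, and it gives a formula for $\rho$, the Lipschitz constant of the dual gradient.

The original proof constructs the dual function and invokes a general theorem on gradient projection [5, Prop. 2.3.2]. It also discusses the nonuniqueness of the multipliers, and obtains $\rho$ from the characteristic polynomial of a block matrix. The invoked theorem, however, requires $\alpha<2/\rho$, and only asserts that limit points are stationary.

Other proofs are available for $\alpha<2/\rho$. One can use the theory of forward-backward splitting [6, Sec. 8]. The simplest proof we know is the classical analysis of Uzawa's method [7], [8, Sec. 9.4]. It shows that the gradient step reduces the squared distance from an optimal multiplier by at least a multiple of the squared primal error. This estimate carries the factor $2-\alpha\rho$, so it gives no convergence at $\alpha=2/\rho$. We are not aware of an earlier proof that includes this value.

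In this paper we keep Uzawa's distance, but we only ask that the gradient step does not increase it. Convergence then comes from the projection, which acts as a dead zone on the multipliers of inactive constraints. This dead zone mechanism is due to Hale, Yin, and Zhang [9], who used it, for step sizes below the critical one, to show that soft thresholding identifies zero components in finitely many steps. Our observation is that, with two-sided limits, the inactive constraints alone determine the whole primal error, so that nothing else has to be proved.

Section II recalls the one optimization result that we use. Sections III and IV describe the problem and the algorithms. The results are stated in Section V, and Section VI compares the proof with the earlier ones. The complete proof of the main theorem is in Appendix A. Appendices B and C prove two complements and are not needed for it.

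## II. Mathematical preliminaries and notation

Inequalities between vectors, the absolute value $|\cdot|$, and the positive part $[\cdot]_+$ are taken entry by entry. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. We use the Karush–Kuhn–Tucker conditions for affine constraints [10, Cor. 28.2.2 and Thm. 28.3] in the following form.

**Lemma 1.** *Let $M$ be symmetric and positive definite, and let $\{q:\Phi q+b\le0\}$ be nonempty. Then $\frac12q^TMq+c^Tq$ has a unique minimizer $q^*$ on this set. Moreover, there is $\nu^*\ge0$ such that*
$$Mq^*+c+\Phi^T\nu^*=0,$$
*and $\nu^*_i=0$ whenever $(\Phi q^*+b)_i<0$.*

## III. Optimal reactive power flow problem

We adopt the approximated model of [1]. The grid is connected, its nominal voltage is $U_N$, and all its line impedances have angle $\theta$. The vectors $p_G,q_G$ collect the active and reactive powers of the $m-1$ generators, and $p_L,q_L$ those of the loads. Only $q_G$ is controlled.

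The weighted Laplacian of the grid becomes positive definite when the row and column of the slack bus are removed. Let $M$ and $N$ be the generator-generator and generator-load blocks of its inverse. Then $M$ is symmetric and positive definite. We denote its extreme eigenvalues by $\sigma_{\min}$ and $\sigma_{\max}$.

Given voltage limits $0\le U_{\min}\le U_{\max}$ and power limits $q_{\min}\le q_{\max}$, the approximated ORPF problem is
$$\min_{q_G}\ \tfrac12q_G^TMq_G+q_G^TNq_L\quad\text{subject to}\quad\Phi q_G+b\le0,\tag{1}$$
where
$$\Phi=\begin{bmatrix}-\sin\theta\,M\\ \sin\theta\,M\\-I\\I\end{bmatrix},\qquad b=\begin{bmatrix}b_{\min}\\-b_{\max}\\q_{\min}\mathbf 1\\-q_{\max}\mathbf 1\end{bmatrix}.\tag{2}$$
Here
$$b_{\min}=\tfrac12(U_{\min}^2-U_N^2)\mathbf 1-\cos\theta\,(Mp_G+Np_L)-\sin\theta\,Nq_L,$$
and $b_{\max}$ is the same expression with $U_{\max}$ in place of $U_{\min}$. The first two block rows of (2) are the *voltage constraints* and the last two are the *power constraints*. As in [1], we assume throughout that (1) is feasible. Its solution is denoted by $q_G^*$.

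**Definition 1.** Problem (1) is *degenerate* if $q_{\min}=q_{\max}$ and, in addition, either $U_{\min}=U_{\max}$ or $\sin\theta=0$.

In a degenerate problem the generators have no freedom at all. We treat this case only because the statement in [1] does not formally exclude it.

## IV. Synchronous and asynchronous algorithms

Let $\gamma>0$ be the feedback gain, and set $\alpha=2\gamma/U_N^2$. Let $\nu$ stack the multipliers $\lambda_{\min},\lambda_{\max},\mu_{\min},\mu_{\max}$ of the four block rows of (2). On the approximated model, the *synchronous algorithm* of [1] is
$$\nu(t+1)=\big[\nu(t)+\alpha(\Phi q_G(t)+b)\big]_+,\tag{3}$$
$$q_G(t+1)=-M^{-1}Nq_L-M^{-1}\Phi^T\nu(t+1).\tag{4}$$
The initial values $q_G(0)$ and $\nu(0)$ are arbitrary.

In the *asynchronous algorithm*, one generator $h$ is drawn at each iteration, uniformly and independently of the past. It applies (3) to its own multipliers and then (4) to its own setpoint $q_h$. The other variables keep their values.

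## V. Convergence analysis

Let $\rho$ be the spectral radius of the symmetric positive semidefinite matrix
$$H=\Phi M^{-1}\Phi^T.$$

### A. Synchronous case

The following is Theorem 1 of [1], with the one case in which it fails made explicit.

**Theorem 1.** *We have*
$$\rho=2\max\big\{\sigma_{\min}^{-1}+\sin^2\theta\,\sigma_{\min},\ \sigma_{\max}^{-1}+\sin^2\theta\,\sigma_{\max}\big\}.\tag{5}$$
*Every trajectory of (3)–(4) satisfies $q_G(t)\to q_G^*$ provided that*
$$\gamma\le U_N^2/\rho,\tag{6}$$
*where equality is excluded only if (1) is degenerate.*

The proof is in Appendix A. It also gives Corollaries 1 and 2 of [1], in which one family of constraints is deleted from (2), together with its multipliers.

**Corollary 1.** *With voltage constraints only and $\sin\theta\ne0$, we have $q_G(t)\to q_G^*$ for $\gamma\le U_N^2/(2\sin^2\theta\,\sigma_{\max})$. Equality is excluded only if $U_{\min}=U_{\max}$.*

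**Corollary 2.** *With power constraints only, we have $q_G(t)\to q_G^*$ for $\gamma\le\sigma_{\min}U_N^2/2$. Equality is excluded only if $q_{\min}=q_{\max}$.*

The next result, proved in Appendix B, shows that the condition of Theorem 1 is also necessary, for every grid.

**Proposition 1.** *Suppose that $\gamma=U_N^2/\rho$ and (1) is degenerate, or that $\gamma>U_N^2/\rho$. Then, for some initial condition with $\nu(0)\ge0$, the sequence $q_G(t)$ does not converge to $q_G^*$.*

### B. Asynchronous case

Taking expectations in the proof of Theorem 1 gives Proposition 3 of [1], as shown in Appendix C.

**Proposition 2.** *Under the hypotheses of Corollary 1, the asynchronous algorithm satisfies $q_G(t)\to q_G^*$ almost surely.*

**Remark 1.** With power constraints, a setpoint depends on the multipliers of neighboring generators, and it becomes outdated when they update. We make no claim about that asynchronous scheme, which is the subject of a separate statement [1, Prop. 4].

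## VI. Conclusions

We proved the convergence theorem of [1] on the exact range of gains for which it is true. Compared with the original proof, the argument needs no dual function, no theorem on gradient projection, no discussion of the set of optimal multipliers, and no characteristic polynomial.

Compared with the classical proof for Uzawa's method, it needs no estimate of the progress made by the gradient step. That estimate is the part that fails at the largest gain, and we use it only for degenerate problems. In every other case, a single argument treats all the gains in (6) alike.

Like the theorem in [1], these results concern the approximated model, and not the nonlinear power flow equations.

## Appendix A. Proof of Theorem 1 and Corollaries 1 and 2

*Proof of Theorem 1.* Take $\nu^*$ from Lemma 1, and let $s=-\alpha(\Phi q_G^*+b)\ge0$ be the scaled slack at the optimum. For $t\ge1$ define
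$$x(t)=q_G(t)-q_G^*,\qquad y(t)=\nu(t)-\nu^*,\qquad z(t)=y(t)+\alpha\Phi x(t).$$
By (4) and Lemma 1,
$$x(t)=-M^{-1}\Phi^Ty(t),\qquad\text{so that}\qquad z(t)=(I-\alpha H)y(t).\tag{7}$$
Condition (6) reads $\alpha\rho\le2$. The symmetric matrix $I-\alpha H$ therefore has its eigenvalues in $[-1,1]$, and $\|z(t)\|\le\|y(t)\|$.

The update (3) reads $\nu(t+1)=[\nu^*+z(t)-s]_+$. It implies the *dead zone inequality*
$$|y_i(t+1)|\le\big[\,|z_i(t)|-s_i\,\big]_+.\tag{8}$$
Indeed, if $s_i=0$, this holds because $[\cdot]_+$ is 1-Lipschitz and fixes $\nu_i^*$. If $s_i>0$, then $\nu_i^*=0$ and $y_i(t+1)=[z_i(t)-s_i]_+$.

Write (8) as $|y_i(t+1)|+\min\{|z_i(t)|,s_i\}\le|z_i(t)|$. Squaring and summing over $i$ gives
$$\|y(t+1)\|^2+\sum_i\min\{|z_i(t)|,s_i\}^2\le\|z(t)\|^2\le\|y(t)\|^2.\tag{9}$$
By telescoping, each squared minimum is summable over $t$. If $s_i>0$, it follows that $z_i(t)\to0$, and then $y_i(t)\to0$ by (8). Since $\alpha\Phi x=z-y$, we obtain
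$$(\Phi x(t))_i\to0\qquad\text{whenever }s_i>0.\tag{10}$$

If $q_{\min}<q_{\max}$, at least one of the two power constraints of each generator $h$ has positive slack. The corresponding entry of $\Phi x$ is $\pm x_h$, so (10) gives $x(t)\to0$. If $U_{\min}<U_{\max}$ and $\sin\theta\neq0$, the voltage constraints give $Mx(t)\to0$ in the same way, and again $x(t)\to0$. This proves convergence for every nondegenerate problem.

For a degenerate problem we have $\alpha\rho<2$ by hypothesis, and the classical estimate applies. By (7),
$$\|y\|^2-\|z\|^2=\alpha\,y^TH(2I-\alpha H)y\ge\alpha(2-\alpha\rho)\,y^THy=\alpha(2-\alpha\rho)\,x^TMx.\tag{11}$$
The left side is summable over $t$ by (9), so $x(t)\to0$.

It remains to verify (5). The matrix $H=\Phi(M^{-1}\Phi^T)$ has the same nonzero eigenvalues as
$$M^{-1}\Phi^T\Phi=2(M^{-1}+\sin^2\theta\,M).\tag{12}$$
These are the numbers $2(\sigma^{-1}+\sin^2\theta\,\sigma)$, where $\sigma$ is an eigenvalue of $M$. This expression is convex in $\sigma>0$, so it is largest at $\sigma_{\min}$ or at $\sigma_{\max}$. ∎

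*Proof of Corollaries 1 and 2.* Relations (7)–(11) do not depend on the form of $\Phi$, and the conclusion from (10) used only one family of constraints at a time. The matrix $M^{-1}\Phi^T\Phi$ is now $2\sin^2\theta\,M$ or $2M^{-1}$, which gives $\rho=2\sin^2\theta\,\sigma_{\max}$ or $\rho=2/\sigma_{\min}$, respectively. ∎

## Appendix B. Proof of Proposition 1

We keep the notation of Appendix A. Given $y(0)\ge0$, we choose $q_G(0)$ so that (7) also holds at $t=0$.

Let $\xi$ be an eigenvector of (12) for the eigenvalue $\rho$, and let $w=\Phi\xi\ne0$. The rows of $\Phi$ come in opposite pairs, so $\Phi^T|w|=0$. Since $[\pm w]_+=(|w|\pm w)/2$, we have
$$M^{-1}\Phi^T[\pm w]_+=\pm\tfrac\rho2\xi,\qquad H[\pm w]_+=\pm\tfrac\rho2w,\qquad[w]_+^TH[-w]_+=-\tfrac\rho4\|w\|^2.\tag{13}$$

*Degenerate problem with $\alpha\rho=2$.* If $y(t)=[\pm w]_+$, then $z(t)=[\pm w]_+\mp w=[\mp w]_+$. We check that $y(t+1)=z(t)$. If $s_i=0$, this follows from $z_i(t)\ge0$. If $s_i>0$, degeneracy implies that row $i$ of $\Phi$ is zero. Then $z_i(t)=\nu_i^*=0$, and so $y_i(t+1)=0$.

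Starting from $y(0)=[w]_+$, the vector $y(t)$ thus alternates between $[w]_+$ and $[-w]_+$. By (7) and (13), $x(t)=(-1)^{t+1}\rho\,\xi/2$, which does not tend to zero.

*Any problem with $\alpha\rho>2$.* We use a two-step energy of the kind known from symmetric neural networks [11]:
$$E(y,y')=\|y-y'\|^2+2\alpha\,y^THy'+2s^T(y+y').$$
Up to terms that do not depend on $y'$, the function $E(y(t),y')$ equals $\|y'-(z(t)-s)\|^2$. Hence $y(t+1)$ minimizes it over $y'\ge-\nu^*$. As $E$ is symmetric,
$$E(y(t+1),y(t+2))\le E(y(t+1),y(t))=E(y(t),y(t+1)).$$
Take $y(0)=a[w]_+$ with $a>0$. By the minimizing property and (13),
$$E(y(0),y(1))\le E(a[w]_+,a[-w]_+)=a^2\Big(1-\frac{\alpha\rho}2\Big)\|w\|^2+2a\,s^T|w|,$$
which is negative for large $a$. On the other hand, $s^Ty(t)=s^T\nu(t)\ge0$ and $y(t)^THy(t+1)=x(t)^TMx(t+1)$. Therefore
$$2\alpha\,x(t)^TMx(t+1)\le E(y(0),y(1))<0$$
for all $t$, and $x(t)$ cannot tend to zero. ∎

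## Appendix C. Proof of Proposition 2

With voltage constraints only, (4) reads
$$q_G=-M^{-1}Nq_L-\sin\theta\,(\lambda_{\max}-\lambda_{\min}).$$
Each setpoint depends only on the multipliers of its own generator. Hence (7) holds from the first time $\tau$ at which every generator has updated. This time is almost surely finite. We condition on the history up to $\tau$, which leaves the later draws independent and uniform.

We now average over the draw, as is usual for random coordinate methods [12]. For $t\ge\tau$ let
$$\delta(t)=\big(\|y(t)\|^2-\|z(t)\|^2\big)+\sum_i\min\{|z_i(t)|,s_i\}^2,$$
in which both terms are nonnegative. Each multiplier is updated with probability $1/(m-1)$, and in that case it obeys (8). Otherwise it is unchanged. Thus
$$\mathbb E\|y(t+1)\|^2\le\mathbb E\|y(t)\|^2-\frac{\mathbb E\,\delta(t)}{m-1}.$$
It follows that $\mathbb E\sum_t\delta(t)<\infty$, so $\delta(t)\to0$ almost surely.

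If $\alpha\rho<2$, then (11) gives $x(t)\to0$. Otherwise $U_{\min}<U_{\max}$. Whenever $s_i>0$ we have $z_i(t)\to0$. Moreover $|y_i(t)|\le|z_i(t')|$ for large $t$, where $t'<t$ is the last iteration at which multiplier $i$ was updated. Since $t'\to\infty$ almost surely, $y_i(t)\to0$ as well. Hence (10) holds almost surely, and the voltage constraints give $x(t)\to0$ as in Appendix A. ∎
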